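# Holonomy Groups of Vector-Valued Gossip Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which finite groups can be the holonomy group of a gossip network whose agents have $m$-dimensional states. The group is formed by all closed walks at one agent. It is defined for arbitrary local stochastic matrices, and it permutes consensus clusters. We prove that, for any number of agents and any connected graph, it is abelian modulo the subgroup generated by its elements that move at most $8m$ clusters, and that $8m$ is optimal. Using the classification of finite simple groups, we deduce that every composition factor is cyclic, is alternating, or acts faithfully on fewer than $19m$ points, and that every primitive constituent of degree above $36m^2$ is cyclic, alternating or symmetric. Both bounds have the right order. For simple groups of Lie type other than $\mathrm{PSL}_2$, as the field grows, the least state dimension is asymptotic to half the least permutation degree, and three agents achieve this.

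**Keywords:** Consensus; Gossiping; Holonomy; Products of Stochastic Matrices; Permutation Groups; Graph Puzzles

## 1 Introduction

In a gossip process, two adjacent agents at a time replace the entries of their states by weighted averages of those entries. When states are vectors in $\mathbb R^m$ and the updates may contain zeros, a round of updates along a cycle can permute information instead of blending it. Bayram, Belabbas and Başar [1] described this effect through holonomy: a weight vector carried around a cycle may need several turns to come back, and the cycle then carries a finite cyclic group. In the scalar model with positive updates of Chen, Belabbas and Liu [2], that group can only be trivial.

In geometry, the holonomy group is formed by all loops at a base point, and Berger's list [3] shows how few groups arise. We study the corresponding group for gossip, formed by all closed walks at an agent. Walks are the schedules obtained when the right to gossip is passed from neighbor to neighbor as a token. If $m$ is unbounded, every finite group occurs, because one agent can store a whole permutation representation. The interesting regime is the distributed one, with $m$ fixed and the network arbitrarily large. Three questions arise:

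1. Which groups occur for a given $m$?
2. How large must $m$ be to produce a prescribed group?
3. Can many agents make up for small states?

One might expect the third answer to be yes. A single long cycle can move almost every coordinate of the network, and scalar agents already produce all alternating groups. Among simple groups, however, this happens only for the cyclic and alternating ones. Our contributions are the following.

- We prove a structure theorem for the holonomy group, with no assumption on the local stochastic matrices. For each $m$, it leaves only finitely many composition factors besides the cyclic and alternating groups.
- We determine, within a factor $24$, the state dimension needed to induce any nonabelian primitive permutation group, apart from one family of product actions.
- We determine the state dimension needed for every finite simple group within a constant factor. For groups of Lie type other than $\mathrm{PSL}_2$ over growing fields, we determine it asymptotically.

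Section 2 sets up the model and collects the results we quote. Section 3 defines the holonomy group, relates it to limit sets and states the theorems. Section 4 proves them, and Section 5 lists open problems.

**Literature Review.** Holonomy entered the study of gossip in [2] and was extended to finite orbits in [1]. The work [4] constructs holonomic matrices with prescribed weights and clusters. These papers do not ask which groups several cycles can generate together. The group attached to a compact semigroup of stochastic matrices is a classical object [5], and Lemma 1 below is an instance of that theory.

The closest classification we know is Wilson's theorem on sliding puzzles [6], which is the case where $m=1$ and every edge exchanges two states. On a 2-connected graph, the group is then cyclic, alternating, symmetric or $\mathrm{PGL}_2(5)$. Extensions allow several blanks [7] or rotating tiles [8]. Conway's puzzle for $M_{12}$ [9] and its generalizations [10] use a different rule, defined on block designs. Each of these works treats a specific type of move, whereas we allow any stochastic rule on each edge. From this literature we borrow two ideas: to look for permutations of small support in subgraphs with two cycles, and to apply minimal degree theorems to them. Our conclusion on composition factors has the same shape as the Guralnick–Thompson conjecture on monodromy groups, whose proof was completed in [11]. The state dimension plays the role of the genus.

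**Notations and conventions.** Throughout, $G=(V,E)$ is a simple connected graph on $n\ge2$ nodes. Walks are concatenated by juxtaposition, and $\gamma^{-1}$ is the reverse of $\gamma$. Two walks are *homotopic* if they differ by insertions and deletions of backtracks $uvu$. The homotopy classes of closed walks at a node $o$ form the group $\pi_1(G,o)$.

Permutations act on the right, and $g$ is identified with the matrix having ones at the positions $(i,i^g)$. For a nontrivial permutation group $\Gamma$, the *minimal degree* $\mu(\Gamma)$ is the least number of points moved by a non-identity element. For a finite simple group $S$, we write $d(S)$ for the least number of points on which $S$ acts faithfully.

## 2 Preliminaries

**Gossip along a Walk.** Agent $v$ owns the coordinates $X_v=\{v\}\times\{1,\dots,m\}$, and $X=\bigcup_vX_v$. As in [1], each edge $e=(u,v)$ carries a *local stochastic matrix* $A_e$. This is a row stochastic matrix indexed by $X$ that agrees with the identity outside the principal block indexed by $X_u\cup X_v$. We call these data a *network* with state dimension $m$.

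Gossiping along $\gamma=e_1\cdots e_k$ multiplies the state by $P_\gamma=A_{e_k}\cdots A_{e_1}$. We also use
$$Q_\gamma:=P_{\gamma^{-1}}=A_{e_1}\cdots A_{e_k},$$
which satisfies $Q_{\gamma\delta}=Q_\gamma Q_\delta$. Fix a base node $o$. Let $\mathcal M$ be the closure of the set of matrices $Q_\gamma$, or equivalently $P_\gamma$, over all closed walks at $o$. It is a compact monoid.

**Idempotent Stochastic Matrices.** We use three standard facts [5, 12].

- The eigenvalues of modulus one of a stochastic matrix $Y$ are semisimple, and they are roots of unity of order at most the size of $Y$. Hence $Y^\infty:=\lim_jY^{j!}$ exists and is an idempotent of rank at most that of $Y$.
- A stochastic idempotent of rank $r$ factors as $J=F\Pi$, with $F$ and $\Pi$ row stochastic and $\Pi F=I_r$. The rows $p_1,\dots,p_r$ of $\Pi$ have disjoint supports $K_1,\dots,K_r$, the ergodic classes of $J$.
- A stochastic matrix has $|\det|\le1$, with equality only for permutation matrices, by Hadamard's inequality.

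**Primitive and Simple Groups.** A *Cameron group* with parameters $(k,\ell,s)$, where $1\le\ell<k/2$, is a primitive subgroup of $\mathrm{Sym}(k)\wr\mathrm{Sym}(s)$ that contains $\mathrm{Alt}(k)^s$ and acts on $s$-tuples of $\ell$-subsets of $\{1,\dots,k\}$. The case $\ell=s=1$ gives the natural alternating and symmetric groups. The following results rest on the classification of finite simple groups.

- **(G1)** [13, Corollary 2] In a primitive group that is not a Cameron group, an element of prime order $p$ fixes at most a proportion $1/\sqrt{p+1}$ of the points.
- **(G2)** [14, Theorem 1], in the form of [15, Theorem 2.6]. Let $S$ be a simple group of Lie type over $\mathbb F_q$, with $q\ge5$, not isomorphic to any group $\mathrm{PSL}_2(q')$. In a faithful transitive action of $S$, a non-identity element fixes at most a proportion $4/(3q)$ of the points.
- **(G3)** [16] Every nonabelian finite simple group is generated by an involution and one other element.

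## 3 Main Result

**The holonomy group of the network.** Let $r$ be the least rank of an element of $\mathcal M$. Choose an idempotent $J=F\Pi\in\mathcal M$ of rank $r$; one exists because $\mathcal M$ is closed under $Y\mapsto Y^\infty$. For $Y\in\mathcal M$, put
$$h(Y):=\Pi YF,\qquad\text{so that}\qquad h(Y)h(Z)=h(YJZ).\tag{1}$$

**Lemma 1.** *The set $H=h(\mathcal M)$ is a group of $r\times r$ permutation matrices. Up to relabeling, it depends neither on $J$ nor on $o$.*

*Proof.* By (1), $H$ is a compact semigroup of stochastic matrices. Each $h(Y)$ is invertible, since $JYJ=Fh(Y)\Pi$ has rank at least $r$. For $g\in H$, the idempotent $g^\infty\in H$ is therefore the identity. So $|\det g|=1$, and $g$ is a permutation matrix. A finite semigroup of permutations is a group.

Let $o'$, $J'=F'\Pi'$ and $H'$ come from another choice, and let $\alpha$ be a walk from $o$ to $o'$. The stochastic matrices $U=\Pi Q_\alpha F'$ and $U'=\Pi'Q_{\alpha^{-1}}F$ satisfy $UH'U'\subseteq H$ and $U'HU\subseteq H'$. Thus $UU'$ and $U'U$ are permutation matrices, so $U$ is square with $|\det U|=1$ and is itself a permutation matrix. Finally, $UH'U^{-1}=UH'U'(UU')^{-1}\subseteq H$, and $|H|\le|H'|$ by symmetry. ∎

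**Definition 3.1 (Holonomy group).** We call $H$ the *holonomy group* of the network, and regard it as permuting the *clusters* $K_1,\dots,K_r$. We write $H_{[k]}$ for the normal subgroup generated by the elements that move at most $k$ clusters. The network *induces* a permutation group $\Gamma$ if $\Gamma$ is the action of $H$ on an orbit of clusters, or on a system of blocks in such an orbit.

If all the $A_e$ are permutation matrices, the clusters are the single coordinates and $H$ is the set of products along closed walks at $o$.

**Holonomy and the limit set.** Recall from [1] that the $w$-order $\operatorname{ord}_wC$ of a pointed cycle $C$ is the least $k\ge1$ with $wP_C^k=w$. Suppose that such a $k$ exists for every closed walk, which is more than [1] requires. Then $H$ is the limit set of the process.

**Proposition 1.** *Let $w$ be a positive probability row vector such that, for every closed walk $\gamma$ at $o$, we have $wP_\gamma^k=w$ for some $k\ge1$.*

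1. *The clusters partition $X$, each $p_i$ is the normalized restriction of $w$ to $K_i$, and $h$ is a homomorphism.*
2. *If the masses $w(K_i)$ are distinct, then $\operatorname{ord}_wC$ is the order of $h(P_C)$ for every cycle $C$ based at $o$.*
3. *Let an infinite walk from $o$ contain every closed walk at $o$ as a string, as a uniform random walk does almost surely. Then the accumulation points of its transition matrices, taken at the returns to $o$, are exactly the matrices $Fg\Pi$ with $g\in H$.*

*Proof.* The vector $w$ is a sum of left eigenvectors of $P_\gamma$ whose eigenvalues have modulus one. Hence $wY^{(nm)!}=w$ for $Y=P_\gamma$, and by continuity for all $Y\in\mathcal M$. In particular, every idempotent of $\mathcal M$ fixes $w$. The identity $w=(wF)\Pi$ gives the partition and the formula for $p_i$. Then $\Pi F=I$ shows that $F$ is the $0$–$1$ membership matrix of the partition.

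Let $Y\in\mathcal M$ and $g=h(Y)$. Row $i$ of $g$ is a standard unit vector, and it is an average with positive weights of the rows of $YF$ indexed by $K_i$. Therefore $YF=Fg$, and $h$ is a homomorphism.

If $g^k=I$, then $(JY)^k=FR$ with $R=g^{-1}\Pi Y$. Since $RF=I$, the matrix $FR$ is idempotent and row $i$ of $R$ is supported in $K_i$. The identity $w=(wF)R$ now forces $R=\Pi$. Thus
$$JY=YJ=Fh(Y)\Pi .$$
In particular $wP_C^k=(wF)\,h(P_C)^k\,\Pi$, which proves assertion 2.

Let $P(t)$ be the transition matrix at the $t$-th return. Given $\varepsilon>0$, choose a closed walk $\delta$ with $\|P_\delta-J\|_\infty\le\varepsilon$. Once $\delta$ has occurred, $P(t)=YP_\delta Z$ with $Y,Z\in\mathcal M$. Since $J$ is central, $\|P(t)(I-J)\|_\infty\le2\varepsilon$. Hence $P(t)-Fh(P(t))\Pi\to0$.

Finally, choose a closed walk along whose successive returns $h$ takes every value in $H$. All its powers occur as strings, so it occurs infinitely often. Each time it does, $h(P(t))$ runs through all of $H$. ∎

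The next example is a doubled version of Wilson's exceptional puzzle.

**Example 3.1.** Take the tree on $0,\dots,5$ with edges $01,02,23,04,45$, and a copy of it on $0',\dots,5'$. Each of these ten edges exchanges the state vectors of its endpoints. Join the trees by the edges $11',33',55'$, which carry the identity matrix.

There are three paths $\eta_1,\eta_2,\eta_3$ from $0$ to $0'$. On the first tree they act as
$$t_1=(0\,1),\qquad t_2=(0\,3\,2),\qquad t_3=(0\,5\,4).$$
On the second tree they act as $t_j^{-1}$, which is the conjugate of $t_j$ by $(2\,3)(4\,5)$. So the two trees carry equivalent actions of $H$.

Backtracks act trivially. Hence $H$ is generated by $\eta_2\eta_1^{-1}$ and $\eta_3\eta_1^{-1}$, which act on the first tree as $(0\,3\,2\,1)$ and $(0\,5\,4\,1)$. Relabel $0,1,2,3,4,5$ as the points $1,3,4,2,0,\infty$ of the projective line over $\mathbb F_5$. The generators become $z\mapsto2z$ and $z\mapsto2/(z-1)$, and they do not commute.

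Thus $H$ is a nonabelian subgroup of $\mathrm{PGL}_2(5)$ acting on $2m$ copies of the line. A non-identity element fixes at most two of the six points in each copy, so it moves at least $8m$ coordinates.

**Main Theorems.** The first theorem holds for every network.

**Theorem 1.** *Let $H$ be the holonomy group of a network with state dimension $m$, and let $N=H_{[8m]}$.*

1. *The quotient $H/N$ is abelian. For every $m$, there is a network on $12$ agents for which $H/H_{[8m-1]}$ is not abelian.*
2. *Every orbit of $N$ with more than $36m^2$ clusters splits into blocks of at most $4m$ clusters, on which $N$ acts as the full alternating or symmetric group.*
3. *Every composition factor $S$ of $H$ is cyclic, is alternating, or satisfies $d(S)<19m$.*

The second theorem is the analogue of Berger's list. An abelian primitive group is cyclic of prime order, so we consider the other ones.

**Theorem 2.** *Let $\Gamma$ be a nonabelian primitive group of degree $d$.*

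1. *If a network with state dimension $m$ induces $\Gamma$, then $m\ge\mu(\Gamma)/8$. Moreover, $\Gamma$ is a Cameron group if $d\ge19m$, and it is $\mathrm{Alt}(d)$ or $\mathrm{Sym}(d)$ if $d>36m^2$.*
2. *Unless $\Gamma$ is a Cameron group with $s\ge2$, it is induced by some network of every state dimension $m\ge3\mu(\Gamma)$.*
3. *Both thresholds in assertion 1 have the right order. Every transitive group of degree $m$ is induced with state dimension $m$. For $k\ge5$, the action of $\mathrm{Sym}(k)$ on pairs is induced with $m=2k-2$, and its degree is $m(m+2)/8$.*

For a finite simple group $S$, let $m(S)$ be the least state dimension of a network whose holonomy group is isomorphic to $S$.

**Theorem 3.** *If $S$ is cyclic or alternating, then $m(S)=1$. Otherwise*
$$\frac{d(S)}{19}<m(S)\le\Big\lceil\frac{d(S)}2\Big\rceil,$$
*and the upper bound is given by a network of three agents. If $S$ is of Lie type over $\mathbb F_q$, with $q\ge5$, and is not isomorphic to any $\mathrm{PSL}_2(q')$, then*
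$$m(S)\ge\Big(1-\frac4q\Big)\frac{d(S)}2 .$$

For instance, $m(\mathrm{PSL}_3(q))\sim q^2/2$. No number of additional agents improves asymptotically on a triangle for these groups.

**Remark 1.** All networks that we construct are bridgeless and use permutation matrices, so they are $w$-holonomic in the sense of [1] for the uniform vector $w$. The bounds concern the group of all closed walks at $o$. They are not claimed for the allowable sequences of [1], which use only cycles and may jump between base points.

## 4 Analysis and Proofs of Theorems

Two difficulties must be overcome. A cluster may be spread over the whole network, and $h$ need not be a homomorphism. We handle the first by following one pebble per cluster, and the second by working modulo backtracks. For a closed walk $\gamma$ at $o$, write $h(\gamma)=h(Q_\gamma)$. Since $h$ is continuous and $H$ is finite, every element of $H$ has this form.

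### 4.1 Pebbles and Backtracks

**Proposition 2.** *For a suitable choice of $J$, the map $\gamma\mapsto h(\gamma)H_{[2m]}$ is a surjective homomorphism $\pi_1(G,o)\to H/H_{[2m]}$.*

We first introduce the pebbles. For each edge $e$, fix a map $f_e:X\to X$ with $A_e(x,f_e(x))>0$ for all $x$. It preserves the set of coordinates of the two endpoints of $e$ and fixes every other coordinate. Place pebble $i$ on some coordinate of $K_i$. When a walk from $o$ crosses $e$, move all pebbles by $f_e$.

**Lemma 2.** *If two closed walks $\gamma,\gamma'$ at $o$ bring pebble $i$ to the same coordinate, then $i^{h(\gamma)}=i^{h(\gamma')}$. Along any walk from $o$, each agent holds at most $m$ pebbles at any time.*

*Proof.* Let $z$ be the position of pebble $i$ after $\gamma$. Then $(p_iQ_\gamma)(z)>0$. Row $i$ of $h(\gamma)$ is a standard unit vector, and it is the average of the rows of $F$ with weights $p_iQ_\gamma$. It therefore equals row $z$ of $F$. So $z$ determines $i^{h(\gamma)}$.

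Suppose that two pebbles meet on a coordinate, and extend the walk to a closed walk $\gamma$. They end on the same coordinate, so $h(\gamma)$ sends their clusters to the same cluster. This is impossible for a permutation. Hence pebbles always occupy distinct coordinates. ∎

*Proof of Proposition 2.* Let $\gamma'$ be obtained from $\gamma$ by inserting a backtrack $uvu$. The backtrack affects only the pebbles that are at $u$ or $v$ when it begins. By Lemma 2, $h(\gamma')h(\gamma)^{-1}$ moves at most $2m$ clusters. So the map is constant on homotopy classes.

To choose $J$, take $Y=\lim Q_{\gamma_j}$ of rank $r$, and pass to a subsequence along which $Q_{\gamma_j^{-1}}$ tends to some $Z$. Then $J=(YZ)^\infty$ is an idempotent of rank $r$. It is a limit of matrices $Q_\nu$ with $\nu$ null-homotopic, because the walks $\gamma_j\gamma_j^{-1}$ and their powers are null-homotopic.

Given closed walks $\gamma,\delta$, equation (1) and the continuity of $h$ give such a $\nu$ with
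$$h(\gamma)h(\delta)=h(Q_\gamma JQ_\delta)=h(\gamma\nu\delta).$$
As $\gamma\nu\delta$ is homotopic to $\gamma\delta$, the map is a homomorphism. It is surjective because every element of $H$ is some $h(\gamma)$. ∎

From now on $J$ is chosen in this way, which Lemma 1 permits.

### 4.2 Pairs of Loops

**Proposition 3.** *The quotient $H/H_{[8m]}$ is abelian.*

**Proposition 4.** *Suppose that $H$ induces a nonabelian group $\Gamma$ on an orbit of $d$ clusters, and that no non-identity element of $\Gamma$ fixes more than $f$ of them. Then $d\le2m+3f$.*

Both proofs reduce to subgraphs with two independent cycles. A *standard pair* at a node $u$ is a pair $(a,b)$ of closed walks at $u$ of one of the following types.

- **Type I.** The walks $a$ and $b$ have no node in common except $u$.
- **Type II.** We have $a=\eta_1\eta_2$ and $b=\eta_3\eta_2$, where $\eta_1,\eta_2^{-1},\eta_3$ are internally disjoint paths from $u$ to another node $v$.

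**Lemma 3.** *If a homomorphism $\rho$ defined on $\pi_1(G,o)$ has nonabelian image, then there are a walk $\alpha$ from $o$ to a node $u$ and a standard pair $(a,b)$ at $u$ such that $\rho(\alpha a\alpha^{-1})$ and $\rho(\alpha b\alpha^{-1})$ do not commute.*

*Proof.* Fix a spanning tree. The edges outside it give generators of $\pi_1(G,o)$, and two of these generators have non-commuting images. Together they generate the fundamental group of the tree with the two corresponding edges added.

After repeatedly deleting leaves, this subgraph becomes either two cycles joined at a node or by a path, or three internally disjoint paths with common ends. In the first case, let $a$ run around one cycle from its point of attachment $u$. Let $b$ follow the joining path, run around the other cycle and return. In the second case, take a pair of Type II. With $\alpha$ chosen inside the subgraph, $\alpha a\alpha^{-1}$ and $\alpha b\alpha^{-1}$ generate the same fundamental group, whose image is nonabelian. ∎

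The next lemma is the main estimate. It does not involve the lengths of the walks.

**Lemma 4.** *Let $B\subseteq V$, and let $\eta_1,\dots,\eta_j$ be walks such that no node outside $B$ lies on two of them. Suppose that*
$$\gamma=\alpha\,\eta_1\cdots\eta_j\,\beta\qquad\text{and}\qquad\gamma'=\alpha\,\eta_j\cdots\eta_1\,\beta$$
*are both closed walks at $o$. Then $h(\gamma)h(\gamma')^{-1}$ moves at most $(j+1)|B|m$ clusters.*

*Proof.* Consider the pebbles after $\alpha$. At most $|B|m$ of them are at nodes of $B$. Any other pebble is at a node lying on at most one of the $\eta_i$. If that node lies on none of them, the pebble is moved by none of them.

Otherwise the node lies on exactly one walk $\eta_i$. In either order, the pebble stays in place until $\eta_i$ begins. Then $\eta_i$ takes it to a coordinate $y$, owned by a node of $\eta_i$. If that node is not in $B$, no other $\eta_{i'}$ moves the pebble again, so it is at $y$ when $\beta$ begins in both orders.

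For a given $i$, the pebbles for which $y$ belongs to a node of $B$ are all in $B$ at the same moment of $\gamma$, namely just after $\eta_i$. By Lemma 2 there are at most $|B|m$ of them.

So all but $(j+1)|B|m$ pebbles have the same final position under $\gamma$ and $\gamma'$. Lemma 2 completes the proof. ∎

*Proof of Proposition 3.* By Proposition 2, $h$ gives a homomorphism from $\pi_1(G,o)$ onto $H/H_{[8m]}$. By Lemma 3, it suffices to show that $h(\alpha ab\alpha^{-1})$ and $h(\alpha ba\alpha^{-1})$ agree modulo $H_{[8m]}$ for every standard pair.

For Type I, Lemma 4 with $j=2$ and $B=\{u\}$ gives the bound $3m$. For Type II,
$$ab=(\eta_1\eta_2\eta_3)\,\eta_2,\qquad ba=(\eta_3\eta_2\eta_1)\,\eta_2 .$$
Lemma 4 with $j=3$, $B=\{u,v\}$ and $\beta=\eta_2\alpha^{-1}$ gives the bound $8m$. ∎

*Proof of Proposition 4.* If $H_{[2m]}$ acts nontrivially on the orbit, then so does one of its generators, and $d\le2m+f$. Otherwise Proposition 2 gives a homomorphism $\rho$ from $\pi_1(G,o)$ onto $\Gamma$. Take $\alpha,a,b$ from Lemma 3.

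Let $c$ be a closed walk at $u$ with $\rho(\alpha c\alpha^{-1})\ne1$. A pebble that is not at a node of $c$ after $\alpha$ ends at the same place under $\alpha c\alpha^{-1}$ as under $\alpha\alpha^{-1}$. If its cluster is in the orbit, that cluster is therefore fixed by $\rho(\alpha c\alpha^{-1})$. So at most $f$ pebbles of the orbit are off $c$.

For Type I, every pebble not at $u$ is off $a$ or off $b$, which gives $d\le m+2f$. For Type II, the three cycles $\eta_1\eta_2$, $\eta_3\eta_2$ and $\eta_1\eta_3^{-1}$ all have nontrivial image, since any two of them generate the same nonabelian group. Every pebble not at $u$ or $v$ is off one of these three cycles. Hence $d\le2m+3f$. ∎

### 4.3 Minimal Degrees

**Lemma 5.** *Let $T$ be a primitive group of degree $t\ge2$ and minimal degree $\mu$. If $T$ is not a Cameron group, then $t<19\mu/8$. If $T$ is a Cameron group with parameters $(k,\ell,s)$, then:*

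1. *$s\le\mu$;*
2. *$\mu\ge2\binom{k-2}{\ell-1}$ when $s=1$;*
3. *$t\le\mu(\mu+1)/2$ when $\ell s\ge2$.*

*Proof.* Every non-identity element has a power of prime order, which fixes at least as many points. In the first case, (G1) therefore gives $\mu\ge(1-3^{-1/2})t>8t/19$.

Now let $T$ be a Cameron group. A permutation of $\{1,\dots,k\}$ that sends $i$ to $j\ne i$ moves every $\ell$-set containing exactly one of $i,j$. There are $2\binom{k-2}{\ell-1}$ such sets, which proves assertion 2. They form a proportion
$$\frac{2\ell(k-\ell)}{k(k-1)}\ge\frac2k$$
of all $\ell$-sets. So a non-identity element of $\mathrm{Sym}(k)^s$ moves at least $2t/k$ tuples.

For an element outside $\mathrm{Sym}(k)^s$, one entry of a fixed tuple determines another. It therefore fixes at most $t/k$ tuples, and moves at least $2t/k$ because $k\ge3$. Thus $\mu\ge2t/k\ge2k^{s-1}\ge s$.

If $\ell s\ge2$, then $\binom k2\le t\le k\mu/2$. This gives $k\le\mu+1$, and hence $t\le\mu(\mu+1)/2$. ∎

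**Lemma 6.** *If a nonabelian simple group $S$ is a quotient of a subgroup of $\mathrm{Sym}(j)$, then $d(S)\le j$.*

*Proof.* This fact is standard. Choose a minimal subgroup $Y\le\mathrm{Sym}(j)$ having a quotient $Y/Z\cong S$. Every maximal subgroup of $Y$ contains $Z$, since otherwise it would map onto $S$. The stabilizer of a point moved by $Y$ lies in a maximal subgroup $M$ of index at most $j$. Then $M/Z$ is a proper subgroup of $S$ of index at most $j$. ∎

### 4.4 Constructions

In this subsection every $A_e$ is a permutation matrix, equal to the identity unless specified. The state dimension can always be raised by adding coordinates that are never updated.

**Proposition 5.**

1. *Every transitive group of degree $d\ge2$ is induced with $m=d$.*
2. *A nonabelian simple group $S$ is the holonomy group of a network on a triangle with $m=\lceil d(S)/2\rceil$.*
3. *Let $\Gamma=\langle g,\sigma\rangle$ be transitive on $\Omega$, and let $\Sigma\neq\emptyset$ be the set of points moved by $\sigma$. Then $\Gamma$ is induced with $m=|\Sigma|+2$.*

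*Proof.* **Assertion 1.** For each generator, attach a triangle at $o$, and let one of its edges at $o$ apply that generator to $X_o$. The closed walks produce exactly the given group on $X_o$.

**Assertion 2.** Let $S$ act on a set $\Omega$ of size $d(S)$. By (G3), $S=\langle g,\tau\rangle$ with $\tau$ an involution. Since $S$ is nonabelian simple, $\tau$ is an even permutation, so it has an even number of 2-cycles. Share these equally between two sets $\Omega_1,\Omega_2$, and share the fixed points as equally as possible. Both sets are $\tau$-invariant and have size at most $m$.

On a triangle $o,v,z$, identify $\Omega_1$ with a subset of $X_o$ and $\Omega_2$ with a subset of $X_v$. Put
$$A_{ov}=g,\qquad A_{oz}=\tau|_{\Omega_1},\qquad A_{zv}=\tau|_{\Omega_2}.$$
Cut a closed walk at its visits to $o$ and $v$. The pieces $ov$ and $vo$ contribute $g$. The pieces $ozv$ and $vzo$ contribute $\tau$. The pieces $ozo$ and $vzv$ contribute the identity. So $H$ consists of the words of even length in $g$ and $\tau$. These form a subgroup of index at most two in $S$, which must be $S$.

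**Assertion 3.** Let $L=|\Omega\setminus\Sigma|$. If $L\le2$, assertion 1 applies, so assume $L>2$.

By transitivity, every cycle of $g$ meets $\Sigma$. If $c\in\Sigma$ and $y=c^g\notin\Sigma$, then $g=(c\,y)g'$, where $g'$ fixes $y$ and is otherwise $g$ with $y$ deleted from its cycle. Repeating this step gives an enumeration $y_1,\dots,y_L$ of $\Omega\setminus\Sigma$ and a factorization
$$g=\tau_1\cdots\tau_L\tau_{L+1},$$
where $\tau_i=(c_i\,y_i)$ with $c_i\in\Sigma$ for $i\le L$, and $\tau_{L+1}$ moves only points of $\Sigma$.

Take a cycle $v_0v_1\cdots v_Lv_{L+1}$ with $v_0=v_{L+1}=o$. Index the coordinates of each agent by $\Sigma$ and two extra symbols $\circ,\bullet$. For $0\le i\le L$, define an injection $\phi_i:\Omega\to X$ by
$$\phi_i(c)=(v_i,c)\quad(c\in\Sigma),\qquad
\phi_i(y_j)=\begin{cases}(v_j,\bullet)&j=i,\\(v_j,\circ)&j\ne i,\end{cases}$$
and put $\phi_{L+1}=\phi_0$. The map $\phi_i$ records where $\Omega$ is stored while the token is at $v_i$.

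For $1\le i\le L+1$, let $\Omega_i$ consist of $\Sigma$ and those of $y_{i-1},y_i$ that are defined. Then $\tau_i$ moves only points of $\Omega_i$. The sets $\phi_{i-1}(\Omega_i)$ and $\phi_i(\Omega_i)$ are disjoint subsets of $X_{v_{i-1}}\cup X_{v_i}$. So we may let the edge $v_{i-1}v_i$ carry the involution that exchanges
$$\phi_{i-1}(\omega)\longleftrightarrow\phi_i(\omega^{\tau_i})\qquad(\omega\in\Omega_i).$$
For $\omega\notin\Omega_i$, the coordinate $\phi_{i-1}(\omega)=\phi_i(\omega)$ belongs to neither endpoint and is fixed. Hence this edge sends $\phi_{i-1}(\omega)$ to $\phi_i(\omega^{\tau_i})$ for every $\omega\in\Omega$.

One turn of the cycle therefore acts on $\phi_0(\Omega)$ as $g$, and backtracks on the cycle act trivially. Finally, attach a triangle at $o$, one of whose edges at $o$ applies $\sigma$ to $\{o\}\times\Sigma$. Every closed walk at $o$ is a concatenation of closed walks in the cycle and in the triangle. So $H$ acts on $\phi_0(\Omega)$ as $\langle g,\sigma\rangle$. ∎

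### 4.5 Proofs of Theorems 1–3

*Proof of Theorem 1.* Assertion 1 follows from Proposition 3 and Example 3.1. In that example, $H_{[8m-1]}$ is trivial and $H$ is nonabelian.

Consider an orbit of $N$ with at least two clusters. Choose a system of $t\ge2$ blocks, of size $b\geq 1$, on which $N$ induces a primitive group $T$, and let $\mu=\mu(T)\ge2$. Some element moving at most $8m$ clusters acts nontrivially on the blocks, since such elements generate $N$. Hence
$$b\mu\le8m,\qquad\text{and in particular}\qquad b\le4m.\tag{2}$$

We apply Lemma 5. If $T$ is not a Cameron group, then $bt<19m$. If $T$ is a Cameron group with $\ell s\ge2$, then
$$bt\le b\mu(\mu+1)/2\le4m(8m+1)\le36m^2 .$$
In the remaining case, $T$ is the full alternating or symmetric group on the blocks. This proves assertion 2.

Let $S$ be a composition factor of $H$ that is neither cyclic nor alternating. By assertion 1, it is a composition factor of $N$. Since $N$ is a subdirect product of its actions on its orbits, $S$ is a composition factor of one of these actions. Choose $T$ for that orbit as above. There are three cases.

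- If $S$ is a composition factor of the kernel of the action on blocks, which lies in $\mathrm{Sym}(b)^t$, then $S$ is a quotient of a subgroup of $\mathrm{Sym}(b)$. Here $b\le4m$.
- If $S$ is a composition factor of $T$ and $T$ is not a Cameron group, then $S$ is a quotient of a subgroup of $\mathrm{Sym}(t)$. Here $t<19m$.
- If $S$ is a composition factor of a Cameron group $T$, note that $T\cap\mathrm{Sym}(k)^s$ has only cyclic and alternating composition factors. So $S$ is a quotient of a subgroup of $\mathrm{Sym}(s)$. Here $s\le\mu\le8m$.

In each case Lemma 6 gives $d(S)<19m$. ∎

*Proof of Theorem 2.* Write $\mu=\mu(\Gamma)$. Suppose that $\Gamma$ is induced with state dimension $m$. Since $\Gamma$ is nonabelian, Proposition 3 shows that $H_{[8m]}$ has nontrivial image in $\Gamma$. So some element moving at most $8m$ clusters has nontrivial image, and $\mu\le8m$. The rest of assertion 1 follows from Lemma 5.

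For assertion 2, suppose first that $\Gamma$ is not a Cameron group. Then $d<19\mu/8<3\mu$, and Proposition 5(1) applies.

Otherwise $\Gamma$ is $\mathrm{Sym}(k)$ or $\mathrm{Alt}(k)$ acting on $\ell$-sets. It is generated by one element together with a transposition or a 3-cycle $\sigma$, respectively. A transposition moves $2\binom{k-2}{\ell-1}$ sets, and a 3-cycle moves
$$3\binom{k-3}{\ell-1}+3\binom{k-3}{\ell-2}=3\binom{k-2}{\ell-1}$$
sets. By Lemma 5, $\sigma$ moves at most $3\mu/2$ sets. Proposition 5(3) then induces $\Gamma$ with state dimension at most $3\mu/2+2\le3\mu$.

Assertion 3 follows from Proposition 5(1) and from Proposition 5(3), since a transposition moves $2(k-2)$ pairs. ∎

*Proof of Theorem 3.* Let $m=1$ and let every edge exchange its two states. Then $H$ is Wilson's puzzle group. A cycle on $k+1$ nodes gives the cyclic group of order $k$. By [6], a 2-connected bipartite graph on $k+1$ nodes that is not a cycle gives $\mathrm{Alt}(k)$; for $k\ge5$ we may take $K_{2,k-1}$.

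For the other simple groups, the lower bound is Theorem 1(3) and the upper bound is Proposition 5(2).

Finally, let $S$ be as in (G2), and suppose that $H\cong S$. Choose an orbit of $d>1$ clusters. The action on it is faithful, so $d\ge d(S)$. By (G2), Proposition 4 applies with $f=4d/(3q)$. This gives $d\le2m+4d/q$, and so
$$2m\ge(1-4/q)\,d\ge(1-4/q)\,d(S).\qquad∎$$

## 5 Summary and outlook

We have attached a finite holonomy group to every gossip network and shown that the state dimension controls its structure, whatever the size of the network. The reason is that two walks can interfere only through the nodes they share, and each node holds at most $m$ pebbles. Reordering two basic loops therefore affects at most $8m$ clusters. Among simple groups, only the cyclic and alternating ones can be produced in unbounded size by agents with bounded states.

Several questions remain. The first is to find the exact finite list of exceptional primitive groups for $m=1$, which would extend Wilson's list to arbitrary scalar updates. The second is to find the state dimension of the Cameron groups with $s\ge2$, and the asymptotic value of $m(S)/d(S)$ for classical groups over a fixed field.

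The third concerns the allowable sequences of [1]. They are built from cycles alone, so the backtracks used in Proposition 2 are not available. We do not know whether, for fixed $m$, their limit sets can involve infinitely many simple groups that are neither cyclic nor alternating.

## References

[1] E. Bayram, M.-A. Belabbas, and T. Başar, "Vector-valued gossip over $w$-holonomic networks," arXiv:2311.04455, 2023.

[2] X. Chen, M.-A. Belabbas, and J. Liu, "Gossip over holonomic graphs," *Automatica*, vol. 136, p. 110088, 2022.

[3] M. Berger, "Sur les groupes d'holonomie homogènes de variétés à connexion affine et des variétés riemanniennes," *Bull. Soc. Math. France*, vol. 83, pp. 279–330, 1955.

[4] E. Bayram and M.-A. Belabbas, "Constructing stochastic matrices for weighted averaging in gossip networks," *IFAC-PapersOnLine*, vol. 59, no. 4, pp. 85–90, 2025.

[5] G. Högnäs and A. Mukherjea, *Probability Measures on Semigroups*, 2nd ed. Springer, 2011.

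[6] R. M. Wilson, "Graph puzzles, homotopy, and the alternating group," *J. Combin. Theory Ser. B*, vol. 16, pp. 86–96, 1974.

[7] D. Kornhauser, G. Miller, and P. Spirakis, "Coordinating pebble motion on graphs, the diameter of permutation groups, and applications," in *Proc. 25th FOCS*, pp. 241–250, 1984.

[8] P. Garcia, A. Hanson, D. Jensen, and N. Owen, "Sliding block puzzles with a twist: On Segerman's 15+4 puzzle," arXiv:2210.16930, 2022.

[9] J. H. Conway, N. D. Elkies, and J. L. Martin, "The Mathieu group $M_{12}$ and its pseudogroup extension $M_{13}$," *Experiment. Math.*, vol. 15, pp. 223–236, 2006.

[10] N. Gill, N. I. Gillespie, and J. Semeraro, "Conway groupoids and completely transitive codes," arXiv:1410.4785, 2014.

[11] D. Frohardt and K. Magaard, "Composition factors of monodromy groups," *Ann. of Math.*, vol. 154, pp. 327–345, 2001.

[12] C. D. Meyer, *Matrix Analysis and Applied Linear Algebra*. SIAM, 2000.

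[13] T. C. Burness and R. M. Guralnick, "Fixed point ratios for finite primitive groups and applications," *Adv. Math.*, vol. 411, p. 108778, 2022. arXiv:2112.03967.

[14] M. W. Liebeck and J. Saxl, "Minimal degrees of primitive permutation groups, with an application to monodromy groups of covers of Riemann surfaces," *Proc. London Math. Soc.*, vol. 63, pp. 266–314, 1991.

[15] T. C. Burness, "Simple groups, fixed point ratios and applications," arXiv:1707.03564, 2017.

[16] C. S. H. King, "Generation of finite simple groups by an involution and an element of prime order," *J. Algebra*, vol. 478, pp. 153–173, 2017.
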